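\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{terminology}[theorem]{Terminology}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\F}{\mathcal{F}_G}
\newcommand{\T}{\mathcal{T}_G}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\hd}{hd}

\title[Causal graphs from one stationary distribution]{One stationary distribution generically determines the causal graph and the mechanisms of a nonparametric diffusion}
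\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stationary diffusions are causal models, with feedback allowed, for systems that can be measured only once. The graph of such a model records the variables on which each component of the drift depends. Nonparametric identifiability theory for these models takes the graph as known, and Schwank and Drton have asked whether this can be relaxed. We show that generically neither the graph nor the noise has to be known. Let the true graph be connected, with no node that has all variables as parents. Let the drift be a stable linear map plus a generic bounded smooth term, and let the noise be constant and diagonal. Then the stationary distribution determines the dynamics, up to the unit of time, in two settings:
\begin{enumerate}
\item among all diffusions in which each drift and noise coefficient ignores at least one variable;
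\item among diffusions observed through an unknown smooth neural network, provided that the mechanisms ignore at least two variables. Here the sparsest model with constant diagonal noise also recovers the individual latent variables if the graph has no two-cycles.
\end{enumerate}
A density with two such explanations must satisfy polynomial constraints on its derivatives at finitely many points. We prove that the stationary densities of a connected graph satisfy no constraint of this kind. The reason is a pole, at complex frequencies, in the response of the density to waves placed on the edges of a spanning tree.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation}
When a measurement destroys the sample, as in single-cell biology, a dynamical system can only be seen through a snapshot of many independent copies. A line of work in causal learning \cite{VH20,LKS24} treats such data as draws from the stationary law of
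\begin{equation}\label{sde}
{\rm d}X_t=b(X_t)\,{\rm d}t+\sqrt2\,{\rm d}W_t,\qquad X_t\in\R^d.
\end{equation}
The component $b_i$ is the \textit{mechanism} of the $i$th variable, and the \textit{causal graph} has an edge $j\to i$ when $b_i$ depends on $x_j$. The generator is $L=\Delta+b\cdot\nabla$, and the stationary density $p$ solves the Fokker--Planck equation
\begin{equation}\label{fp}
L^*p:=\Delta p-\dv(bp)=0.
\end{equation}
To predict the effect of an intervention one needs $b$, whereas the data give at best $p$. Does $p$ determine the graph and the mechanisms? For nonparametric drifts, Schwank and Drton study the recovery of the mechanisms when the graph is given \cite{SD26a,SD26b}. They ask whether complete knowledge of the graph can be weakened to partial knowledge, and they point out that generic identification is more subtle here than in the linear case \cite[\S5]{SD26b}. We prove that for generic mechanisms no edge has to be known in advance.

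\begin{example}\label{ex:rotation}
Without restrictions on the drift the answer is negative. For $\eta\in C_c^\infty(\R^d)$, the drift
$$
b+\frac1p\,(\partial_2\eta,\,-\partial_1\eta,\,0,\dots,0)
$$
has the same stationary density as $b$. However, the factor $1/p$ will usually make the first two mechanisms depend on every variable. One may therefore hope that a little sparsity removes the ambiguity.
\end{example}

\begin{example}\label{ex:chain}
Suppose that a drift $b$ with graph $1\to2\to3$ and a drift $b'$ with graph $3\to2\to1$ share the density $p=e^F$. Subtracting the two equations \eqref{fp} gives, for $v=b'-b$,
$$
v_1\,\partial_1F+v_2\,\partial_2F+v_3\,\partial_3F+\dv v=0 .
$$
The four coefficients are sums of bivariate functions. On an $n\times n\times n$ grid they are described by $O(n^2)$ numbers, and these must satisfy $n^3$ equations. So the values of $\nabla F$ on the grid have to be special.

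This does not settle the matter. The function $F$ is itself generated by the bivariate functions $b_i$, and its values might be special for that very reason. This does happen for reversible diffusions (Example \ref{ex:gradient}). Our main task is to show that it does not happen in general, although no formula for $p$ is available.
\end{example}

\subsection{Statements of main results}

\begin{terminology}\label{terms}\leavevmode
\begin{itemize}
\item A \textbf{graph} $G$ is a directed graph on $[d]=\{1,\dots,d\}$ that contains all self-loops. Cycles of any length are allowed. The set of parents of $i$, which includes $i$, is $\Pa(i)$. The node $i$ is a \textbf{hub} if $\Pa(i)=[d]$. The graph is \textbf{connected} if it is so when directions are ignored. A vector field is \textbf{compatible} with $G$ if its $i$th component depends only on the variables in $\Pa(i)$.
\item The \textbf{true model} is \eqref{sde} with $b(x)=Mx+f(x)$. Here $x\mapsto Mx$ is compatible with $G$, the eigenvalues of $M$ have negative real parts, and $M$ is otherwise arbitrary and fixed. The field $f$ ranges over the Fr\'echet space $\F$ of compatible fields that are bounded together with all their derivatives. The stationary density $p=p_f$ is unique, smooth and positive (see Lemma \ref{density}). Any constant invertible diagonal noise is reduced to \eqref{sde} by rescaling the coordinates.
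\item A \textbf{competitor} is an operator
$$
L'=\sum_{i,j}a_{ij}(x)\,\partial_i\partial_j+\sum_i b_i'(x)\,\partial_i
$$
with $a\in C^2$ symmetric positive semidefinite and $b'\in C^1$. It \textbf{fits} a density $p$ if $\int (L'\varphi)\,p=0$ for all $\varphi\in C_c^\infty(\R^d)$. This holds whenever $p$ is stationary for a diffusion with generator $L'$. No growth or genericity condition is imposed on competitors.
\item A function on $\R^d$ is \textbf{reducible} if it is a finite sum of functions each of which ignores at least one variable.
\item A functional $h:\F\to\R$ is \textbf{analytic} if it is continuous and is real-analytic on every finite-dimensional affine subspace. A statement holds for \textbf{generic} $f$ if it holds outside the zero sets of countably many analytic functionals, none of them identically zero. Restricting to lines shows that such a zero set is nowhere dense. Hence the statement holds on a dense $G_\delta$ subset of $\F$.
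\end{itemize}
\end{terminology}

Multiplying $L$ by a positive constant changes only the unit of time, which a snapshot cannot reveal. Our main theorem says that nothing else is lost.

\begin{theorem}\label{main}
Let $G$ be a connected graph without hubs. For generic $f\in\F$, every competitor with reducible coefficients that fits $p_f$ equals $cL$ for a constant $c\geq0$, and each $b_i$ depends on every variable in $\Pa(i)$.

In particular, among all diffusions \eqref{sde} with $C^1$ drift and any graph without hubs, $p_f$ determines both $G$ and $b$.
\end{theorem}

A competitor may thus give each node as many as $d-1$ parents, and its noise may be correlated, degenerate or state-dependent. The hypotheses force $d\geq3$. The theorem becomes false if connectedness or genericity is dropped, or if a single coefficient of the competitor is exempted from reducibility; see \S\ref{sec:counter}. Disconnected graphs are covered by the following variant.

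\begin{corollary}\label{components}
Suppose that $|\Pa(i)|\leq k$ for all $i$ and that every connected component of $G$ has more than $k$ nodes. For generic $f$ the following holds. If each component of a $C^1$ drift $b'$ depends on at most $k$ variables and $\Delta+b'\cdot\nabla$ fits $p_f$, then $b'=b$.
\end{corollary}

The core of the proof is the next theorem. Equation \eqref{fp} can be solved for $\partial_d^2p$, so the natural candidates for unconstrained derivatives of $p$ are those indexed by
$$
\mathcal A_r=\{\alpha\in\mathbb N^d:\ |\alpha|\leq r,\ \alpha_d\leq1\}.
$$
Write $\T\subset\F$ for the fields whose components are $2\pi$-periodic trigonometric polynomials.

\begin{theorem}\label{free}
Let $G$ be connected and $d\geq3$. For every finite set $Z\subset\R^d$, every $r\geq0$ and every non-zero polynomial $\Phi$, the functional
\begin{equation}\label{hphi}
h_\Phi(f)=\Phi\Big(\big(\partial^\alpha p_f(x)\big)_{x\in Z,\ \alpha\in\mathcal A_r}\Big)
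\end{equation}
is not identically zero on $\F$. If $Z\subset\Q^d$, it is not identically zero on $\T$.
\end{theorem}

The exceptional set in Theorem \ref{main} is also small in the sense of probability. Call a sequence $\phi_1,\phi_2,\ldots\in\F$ \textit{rich} if, for every $f\in\T$ and every $m$, some sequence in its linear span is bounded in the $C^m$-norm and converges pointwise to $f$ together with its derivatives up to order $m$. The Fourier basis is rich, and so is a suitable list of $\tanh$ neurons (Example \ref{ex:tanh}).

\begin{theorem}\label{random}
Let $G$ be connected and without hubs, and let $(\phi_n)$ be rich. The conclusion of Theorem \ref{main} holds
\begin{enumerate}[\rm(i)]
\item almost surely for $f=\sum_n\theta_n\phi_n$, if the $\theta_n$ are independent, have densities, and the series converges almost surely in $\F$;
\item on a relatively open and dense subset of the real-analytic fields in $\F$;
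\item for $f=\theta_1\phi_1+\dots+\theta_n\phi_n$ and Lebesgue-almost every $\theta\in\R^n$, if the $\phi_j$ are real-analytic and $n$ is large enough.
\end{enumerate}
\end{theorem}

Finally, the causal variables need not be observed directly. Call a function on $\R^d$ \textit{compositional} if it is built from constants and coordinates by finitely many sums, products, and substitutions into smooth functions of at most $d-2$ variables. For $d\geq3$ this includes every feedforward neural network with smooth activation functions, of any width and depth.

\begin{theorem}\label{latent}
Let $G$ be connected with $|\Pa(i)|\leq d-2$ for all $i$. For generic $f\in\F$ the following holds. Let $g,g':\R^d\to\R^D$ be proper smooth embeddings with compositional components. Let $L'$ be a competitor with compositional coefficients that fits a positive probability density $p'$. Suppose that $g(X)$ and $g'(X')$ have the same law, where $X\sim p_f$ and $X'\sim p'$. Then $\psi=(g')^{-1}\circ g$ is a diffeomorphism of $\R^d$, and:
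\begin{enumerate}[\rm(i)]
\item there is $c\geq0$ with $(L'\varphi)\circ\psi=cL(\varphi\circ\psi)$ for all smooth $\varphi$;
\item if $a$ is constant and positive definite, then $\psi$ is affine;
\item suppose also that $a$ is diagonal, that $b'$ is compatible with a graph $G'$ having no more edges than $G$, and that distinct nodes of $G$ have distinct parent sets. Then $\psi$ only permutes, rescales and shifts the coordinates, and the permutation carries $G$ to $G'$.
\end{enumerate}
\end{theorem}

Since every node is its own parent, parent sets are distinct in any graph without two-cycles.

\subsection{Related work}
Linear drifts lead to the \textit{continuous Lyapunov models} of Fitch \cite{Fit19} and of Varando and Hansen \cite{VH20}. When the graph and the diagonal noise are known, the drift matrix is globally identifiable exactly when there are no two-cycles \cite{DHADH}. Am\'endola, Boege, Hollering and Misra determine which acyclic graphs give the same linear model \cite{ABHM25}. Further results for linear drifts use non-Gaussian noise \cite{RH26} or interventions \cite{Sal26}.

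Nonlinear stationary diffusions were proposed as causal models by Lorch, Krause and Sch\"olkopf \cite{LKS24}. The ambiguity in Example \ref{ex:rotation} is classical, and its consequences for single-cell data are discussed in \cite{Wei18}. Boege et al.\ show that all conditional independences forced by the graph come from marginal independences \cite{Boe24}. In particular, conditional independence cannot separate any two graphs that are strongly connected. The work closest to ours is that of Schwank and Drton on nonparametric recovery \cite{SD26a} and on feedback cycles \cite{SD26b}. Theorem \ref{main} removes the knowledge of the graph, permits arbitrary cycles, and identifies the noise as well. Being a generic statement, it does not subsume results that hold for every drift on a given graph. Latent diffusions have been identified from shifts in the noise \cite{Wan26}; Theorem \ref{latent} uses a single distribution.

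Several of our tools have precedents. Hoyer et al.\ obtain generic identifiability of additive noise models by showing that an ambiguous model satisfies a differential equation \cite{Hoy09}. Counting derivatives to constrain superpositions of functions of few variables goes back to Hilbert and Ostrowski \cite{Ost20}. Filom, Kording and Farhoodi carry out this count for neural networks with arbitrary smooth activation functions \cite[\S2]{FKF20}. Lemma \ref{thin} restates their count, and Lemma \ref{theta} is an analogue on a grid. Differentiating a solution with respect to several small parameters is the \textit{higher-order linearization} used in inverse problems \cite{KLU18,LLLS21}, and exponentials with null complex frequencies are due to Calder\'on \cite{Cal80}. The edge-counting step in Theorem \ref{latent}(iii) follows the mechanism sparsity argument of \cite{Lac22}. The new ingredient is Theorem \ref{free}.

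\subsection{Outline of the paper}
In \S\ref{sec:constraints} we derive the constraints that a density with two explanations has to obey. The examples of \S\ref{sec:toy} indicate why these constraints can be violated, and show that the hypotheses of Theorem \ref{main} are needed. In \S\ref{sec:general} we prove Theorem \ref{free} and deduce Theorem \ref{main}, Corollary \ref{components} and Theorem \ref{latent}. Theorem \ref{random} is proved in \S\ref{sec:random}. Concluding remarks and questions follow in \S\S\ref{sec:conclusion} and \ref{sec:future}. Two analytic lemmas are proved in Appendix \ref{sec:appendix}.

\section{Existence of constraints on ambiguous densities}\label{sec:constraints}

A competitor fits $p$ exactly when $L'^*p=0$, where
\begin{equation}\label{adjoint}
L'^*=\sum_{i,j}a_{ij}\partial_i\partial_j+\sum_i\Big(2\sum_j\partial_ja_{ij}-b_i'\Big)\partial_i+\Big(\sum_{i,j}\partial_i\partial_ja_{ij}-\dv b'\Big).
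\end{equation}
It will be enough to show that this operator is pointwise proportional to $L^*$.

\begin{lemma}\label{clock}
If a competitor satisfies $L'^*=\lambda L^*$ for a function $\lambda$, then $L'=cL$ for a constant $c\geq0$.
\end{lemma}

\begin{proof}
Comparing the coefficients of $\partial_d^2$ gives $\lambda=a_{dd}$, which is non-negative and $C^2$. Taking adjoints gives $L'\varphi=L(\lambda\varphi)$ for $\varphi\in C_c^\infty$. Choosing $\varphi=1$ near any given point, we find $L\lambda=0$. Put $\vartheta=\lambda/(1+\lambda)\in[0,1)$. Then
$$
L\vartheta=-\frac{2|\nabla\lambda|^2}{(1+\lambda)^3}\leq0 .
$$
Run \eqref{sde} from $X_0\sim p$. By It\^o's formula, $\vartheta(X_t)-\int_0^tL\vartheta(X_s)\,{\rm d}s$ is a non-negative local martingale, hence a supermartingale. Since $\mathbb E\,\vartheta(X_t)$ is constant, $\int|L\vartheta|\,p=0$. Therefore $\nabla\lambda=0$.
\end{proof}

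\subsection{Constraints on a grid}
Let $\kappa=\binom{d+2}{2}$ be the number of multi-indices with $|\alpha|\leq2$. Then $|\mathcal A_2|=\kappa-1$. In this subsection $n=2\kappa d+1$. A matrix $\xi\in\R^{d\times n}$ defines a \textit{grid}, whose points are $x^\nu=(\xi_{1\nu_1},\dots,\xi_{d\nu_d})$ for $\nu\in[n]^d$.

\begin{lemma}\label{theta}
There is a non-zero real polynomial $\Theta$, depending only on $d$, with the following property. Let $P,P'$ be linear differential operators of order at most two with reducible coefficients, and let $p\in C^2$ satisfy $Pp=P'p=0$. If the coefficient vectors of $P$ and $P'$ are linearly independent at every point of a grid, then
\begin{equation}\label{test}
\Theta\Big(\big(\partial^\alpha p(x^\nu)\big)_{\nu\in[n]^d,\ \alpha\in\mathcal A_2}\Big)=0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $V$ be the span of the functions on $[n]^d$ that ignore at least one index, so that $\dim V\leq dn^{d-1}$. The values of a reducible function on any grid form an element of $V$. Consider the triples $(c,c',y)$ with $c,c'\in V^\kappa$ and $y:[n]^d\to\R^\kappa$ such that, for each $\nu$, the vectors $c(\nu)$ and $c'(\nu)$ are linearly independent and orthogonal to $y(\nu)$. They form a semi-algebraic set. For fixed $c,c'$, each $y(\nu)$ lies in a subspace of dimension $\kappa-2$. So the set has dimension at most
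$$
2\kappa dn^{d-1}+(\kappa-2)n^d<(\kappa-1)n^d .
$$
Project it to the $(\kappa-1)n^d$ coordinates $y_\alpha(\nu)$ with $\alpha\in\mathcal A_2$. Neither projection nor Zariski closure increases the dimension of a semi-algebraic set \cite[\S2.8]{BCR}. Hence a non-zero polynomial $\Theta$ vanishes on the image.
\end{proof}

We say that $p$ \textit{passes} a grid if the left side of \eqref{test} is non-zero.

\begin{proposition}\label{grid}
Suppose that $G$ has no hubs and that every open box in $\R^d$ contains a grid that $p_f$ passes. Then every operator $P$ of order at most two with continuous reducible coefficients and $Pp_f=0$ has the form $\lambda L^*$ for a function $\lambda$. Consequently, every competitor with reducible coefficients that fits $p_f$ equals $cL$ with $c\geq0$.
\end{proposition}

\begin{proof}
Let $x^T$ denote $x$ with the coordinates in $T$ replaced by zero. A reducible function satisfies
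$$
\varphi(x)=\sum_{\emptyset\neq T\subseteq[d]}(-1)^{|T|+1}\varphi(x^T),
$$
because each of its summands does. So the summands can be chosen as smooth as $\varphi$, and derivatives of reducible functions are reducible. In particular, $L^*$ has reducible coefficients, and so does \eqref{adjoint} when $L'$ does.

Let $\lambda$ be the coefficient of $\partial_d^2$ in $P$. By Lemma \ref{theta}, every open box contains a point at which the coefficient vectors of $P$ and $L^*$ are dependent. At such a point all coefficients of $P-\lambda L^*$ vanish. By continuity they vanish everywhere. The last claim follows from Lemma \ref{clock}.
\end{proof}

\subsection{Constraints at a point}
Grids are not preserved by a nonlinear change of coordinates. For Theorem \ref{latent} we therefore use many derivatives at one point. Let $d\geq3$. Call a smooth function \textit{thin} at $x$ if its derivatives at $x$ of orders $0,\dots,r$ generate a field of transcendence degree $O(r^{d-2})$ over $\Q$, as $r\to\infty$. A map is thin if its components are.

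\begin{lemma}\label{thin}
Thinness is preserved by sums, products, differentiation, and substitution into smooth functions of at most $d-2$ variables. At corresponding points, it is also preserved by composition with thin maps $\R^d\to\R^d$ and by inversion of local diffeomorphisms. In particular, compositional functions are thin everywhere.
\end{lemma}

\begin{proof}
By the Leibniz and chain rules, the derivatives of the result of orders $1,\dots,r$ are rational expressions over $\Q$ in the derivatives of the ingredients up to order $r+1$. A function of $k\leq d-2$ variables has only $\binom{r+k}{k}=O(r^{d-2})$ derivatives up to order $r$ at a point. Finally, transcendence degree is subadditive.
\end{proof}

\begin{proposition}\label{point}
Suppose that $b$ is thin everywhere and that $p_f$ is thin at no point of $\Q^d$. Then every competitor whose coefficients are smooth and thin everywhere, and which fits $p_f$, equals $cL$ with $c\geq0$.
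\end{proposition}

\begin{proof}
By Lemma \ref{clock} it suffices to show that $P=L'^*-a_{dd}L^*$ is zero. Suppose not, and let $m\in\{0,1,2\}$ be its order. Choose $x\in\Q^d$ at which its symbol $\sigma(\zeta)$ of order $m$ is non-zero. Since $\sigma$ has degree at most two and no $\zeta_d^2$ term, it is coprime to the irreducible polynomial $|\zeta|^2$.

Let $\mathbb K_r$ be the field generated by the derivatives at $x$, up to order $r$, of the coefficients of $L^*$ and $P$. Its transcendence degree is $O(r^{d-2})$. For $4\leq l\leq r$, differentiate $L^*p=0$ exactly $l-2$ times and $Pp=0$ exactly $l-m$ times, in all possible ways, and evaluate at $x$. This gives a linear system for the derivatives of $p$ of order $l$, over the field generated by $\mathbb K_r$ and the lower derivatives of $p$. The rows of its matrix are the coefficient vectors of the degree $l$ polynomials $\zeta^\beta|\zeta|^2$ and $\zeta^{\beta'}\sigma$. Put $D_l=\binom{l+d-1}{d-1}$. By coprimality, the kernel of the matrix has dimension
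$$
D_l-D_{l-2}-D_{l-m}+D_{l-m-2}=O(l^{d-3}).
$$
So adjoining the derivatives of order $l$ raises the transcendence degree by $O(l^{d-3})$. Summing over $l\leq r$ shows that $p$ is thin at $x$, a contradiction.
\end{proof}

\section{Toy examples}\label{sec:toy}

\subsection{A chain with three nodes}
The following formal computation illustrates \S\ref{sec:general} and is not used in the proofs.

\begin{example}\label{ex:pole}
At high frequency the linear part of the drift is negligible, and \eqref{fp} behaves like $\Delta u=\dv(fu)$ with $u$ close to $1$. On the chain $1\to2\to3$, take
$$
f_1=0,\qquad f_2=\ii\varepsilon_1e^{\ii(\alpha x_1+\beta x_2)},\qquad f_3=\ii\varepsilon_2e^{\ii(\mu x_2+\nu x_3)} .
$$
The terms of $u$ of first order in $\varepsilon$ are bivariate. The coefficient of $\varepsilon_1\varepsilon_2$ is the trivariate wave
$$
\frac{e^{\ii K\cdot x}}{K\cdot K}\left(\frac{\nu\beta}{\alpha^2+\beta^2}+\frac{(\beta+\mu)\nu}{\mu^2+\nu^2}\right),\qquad K=(\alpha,\beta+\mu,\nu).
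$$
In a polynomial relation among the values of $u$, this term could be cancelled by a product of two first-order terms. But the cancellation would be a rational identity in the frequencies, and so it would persist for complex ones. At $(\alpha,\beta,\mu,\nu)=(3,1,3,5\ii)$ we have $K\cdot K=0$, while the bracket equals $-3\ii/4$. Thus the trivariate wave has a pole that no product of first-order terms has.
\end{example}

\subsection{Examples of ambiguous densities}\label{sec:counter}

\begin{example}[Genericity]\label{ex:gradient}
Let $d\geq4$ and $U=\frac12|x|^2+\sum_{i<d}V_i(x_i,x_{i+1})$, where the $V_i$ are bounded with all their derivatives. The drift $b=-\nabla U$ is compatible with a path whose edges point both ways, and $p\propto e^{-U}$. Let $U_0=\frac12(x_1^2+x_2^2)+V_1+V_2$, and for a smooth compactly supported $\eta(x_1,x_2,x_3)$ let
$$
v=e^{U_0}(\partial_2\eta,-\partial_1\eta,0,\dots,0).
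$$
Since $U-U_0$ ignores $x_1$ and $x_2$, we have $\dv(pv)=0$. The drift $b+v$ has no hubs and has the same stationary density. So there are nonlinear exceptions to Theorem \ref{main}.
\end{example}

\begin{example}[Connectedness]
If $G$ is disconnected, then $L=L_1+L_2$, where the summands act on disjoint sets of variables. Every operator $c_1L_1+c_2L_2$ with $c_1,c_2>0$ fits $p$.
\end{example}

\begin{example}[Reducibility]
Take any model as in Theorem \ref{main}, and let $\bar p$ be the marginal density of the first $d-1$ variables. For a non-zero $\eta\in C_c^\infty(\R^{d-1})$, set
$$
(v_1,\dots,v_{d-1})=\frac1{\bar p}(\partial_2\eta,-\partial_1\eta,0,\dots,0),\qquad v_d=-\frac1p\int_{-\infty}^{x_d}\sum_{j<d}\partial_j(v_jp).
$$
Then $\dv(pv)=0$, and the added flux $pv$ is rapidly decreasing. The competitor $\Delta+(b+v)\cdot\nabla$ fits $p$, and all its coefficients except possibly $b_d+v_d$ are reducible.
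\end{example}

\section{General results}\label{sec:general}

\subsection{The response of the density to waves}
Let $\gamma$ be the stationary density for $f=0$. It is the centered Gaussian whose covariance satisfies $M\Sigma+\Sigma M^{\rm T}=-2I$. Let $H^m$ be the Sobolev space of complex functions whose derivatives up to order $m$ lie in $L^2(\gamma)$. Evaluation of $\partial^\alpha$ at a point is continuous on $H^m$ when $m>|\alpha|+d/2$. Define
$$
\delta w=-\dv w+\Sigma^{-1}x\cdot w,\qquad N=-\Delta+Bx\cdot\nabla,\qquad B=2\Sigma^{-1}+M .
$$
For $p=\gamma u$, a direct computation turns \eqref{fp} into
\begin{equation}\label{fpu}
Nu=\delta(fu).
\end{equation}
We write $N^{-1}$ for the inverse of $N$ on functions of mean zero under $\gamma$, extended by zero on constants. The next two lemmas are proved in Appendix \ref{sec:appendix}.

\begin{lemma}\label{density}
For every $m\geq0$, the operators $N^{-1}:H^m\to H^{m+2}$ and $\Gamma=N^{-1}\delta:(H^m)^d\to H^{m+1}$ are well defined and bounded. Put $T_fu=\Gamma(fu)$. For $f\in\F$ the operator $I-T_f$ is invertible on $H^m$, and
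$$
p_f=\gamma u_f,\qquad u_f=(I-T_f)^{-1}1 .
$$
The density $p_f$ is a positive Schwartz function, and the functionals \eqref{hphi} with real $\Phi$ are analytic.
\end{lemma}

Let $\mathcal P$ be the algebra of smooth complex functions all of whose derivatives grow at most polynomially. A family $(v_t)_{t\geq1}$ is a \textit{wave} with frequency $K\in\R^d$ and amplitude $g\in\mathcal P$ if, for all $m$ and $l$, there are finitely many $g_1,g_2,\ldots\in\mathcal P$ with
$$
\Big\|v_t-e^{\ii tK\cdot x}\Big(g+\sum_{s\geq1}t^{-s}g_s\Big)\Big\|_{H^m}=O(t^{-l})\qquad(t\to\infty).
$$
At each point $x$, such a wave satisfies
\begin{equation}\label{wavejet}
t^{-|\alpha|}\partial^\alpha v_t(x)=e^{\ii tK\cdot x}(\ii K)^\alpha g(x)+O(1/t).
\end{equation}
If $g'$ is bounded with all its derivatives, then multiplication by $g'e^{\ii tk\cdot x}$ has norm $O(t^m)$ on $H^m$. It therefore turns $v_t$ into a wave with frequency $K+k$ and amplitude $gg'$.

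\begin{lemma}\label{wave}
If $v_t$ is a wave with frequency $K\neq0$ and amplitude $g$, then $\ii t\,\Gamma(v_t\mathbf e_j)$ is a wave with frequency $K$ and amplitude $K_j\,g/|K|^2$.
\end{lemma}

\subsection{A pole for every tree}
Let $J$ be a finite set of labels. To each $e\in J$ attach an edge of $G$ that is not a loop; several labels may carry the same edge. Write $\hd(e)$ for the node to which the edge points. Let $k_e\in\C^d$ be a variable vector supported on its two endpoints. For $S\subseteq J$ put
$$
K_S=\sum_{e\in S}k_e,\qquad q_S=K_S\cdot K_S ,
$$
where the dot product is bilinear, with no conjugation. Define rational functions of $k=(k_e)$ by $A_\emptyset=1$ and
\begin{equation}\label{amplitude}
A_S=\frac{R_S}{q_S},\qquad R_S=\sum_{e\in S}(K_S)_{\hd(e)}\,A_{S\setminus\{e\}}\qquad(S\neq\emptyset).
\end{equation}
Unwinding the recursion writes $A_S$ as a sum over the orderings of $S$. The term of an ordering is a polynomial divided by the product of the $q_{S'}$ over its non-empty initial segments $S'$.

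\begin{lemma}\label{pole}
Let the non-empty set $C$ label the edges of a tree, oriented in any way. There is a complex $k$ at which
\begin{itemize}
\item $q_C=0$, and $q_S\neq0$ for all $\emptyset\neq S\subsetneq C$;
\item $R_C\neq0$, and $(K_C)_v\neq0$ for every vertex $v$ of the tree.
\end{itemize}
\end{lemma}

\begin{proof}
For a single edge, let $k_e$ have the entries $1$ and $\ii$. Otherwise write $C=C'\cup\{e\}$, where $e$ joins a vertex $v$ of the tree $C'$ to a leaf $w$. Let $k'$ be a point given by induction for $C'$, and put $\rho=(K_{C'})_v\neq0$. Take $k_e=s\mathbf e_v+z\mathbf e_w$. For $S\subseteq C'$ we have
\begin{equation}\label{addleaf}
q_{S\cup\{e\}}=q_S+2s(K_S)_v+s^2+z^2 .
\end{equation}
Fix a small $s\neq0$, and choose $z$ with $z^2=-2s\rho-s^2\neq0$. Then $q_C=0$ and
$$
q_{S\cup\{e\}}=q_S+2s\big((K_S)_v-\rho\big).
$$
For $S=\emptyset$ this is $-2s\rho\neq0$. For $\emptyset\neq S\subsetneq C'$ it is close to $q_S\neq0$. So $C$ and $C'$ are the only non-empty sets with $q_S=0$. The coordinates of $K_C$ at the vertices of the tree are $\rho+s$, $z$ and unchanged coordinates of $K_{C'}$, and all are non-zero.

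Now replace $k'$ by nearby points $k''$ with $q_{C'}(k'')\neq0$. Keep $s$, and adjust $z$ so that $q_C$ stays zero. By \eqref{addleaf} this can be done continuously. In
$$
R_C=(K_C)_{\hd(e)}\frac{R_{C'}}{q_{C'}}+\sum_{e'\in C'}(K_C)_{\hd(e')}A_{C\setminus\{e'\}}
$$
the first term tends to infinity as $k''\to k'$. The other terms stay bounded, because $C\setminus\{e'\}$ contains neither $C'$ nor $C$. Any $k''$ close enough to $k'$ therefore gives the required point.
\end{proof}

\subsection{Absence of polynomial constraints}

\begin{proof}[Proof of Theorem \ref{free}]
Let $\mathcal E=\T$ if $Z\subset\Q^d$, and $\mathcal E=\F$ otherwise. Suppose that $h_\Phi$ vanishes on $\mathcal E$. Write $\mathbf jv=(\partial^\alpha v(x))_{x\in Z,\alpha\in\mathcal A_r}$. The set $\mathcal A_r$ is closed under lowering entries, and $\gamma>0$. So by the Leibniz rule, $\mathbf jp_f$ and $\mathbf j(u_f-1)$ are related by a fixed invertible affine map. After composing $\Phi$ with it, we have a non-zero polynomial $\Phi$ in variables $y_{x,\alpha}$ with
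\begin{equation}\label{relation}
\Phi\big(\mathbf j(u_f-1)\big)=0\qquad(f\in\mathcal E).
\end{equation}
Give $y_{x,\alpha}$ the weight $|\alpha|$. Let $w$ be the largest weight of a monomial of $\Phi$, and let $\Psi\neq0$ be the part of $\Phi$ of weight $w$. We shall prove that
\begin{equation}\label{goal}
D^n\Psi(0)=0\qquad\text{for every }n\geq1 .
\end{equation}
Then $\Psi$ is a non-zero constant. Hence $w=0$ and $\Phi=\Psi$, which contradicts \eqref{relation}.

\smallskip
\textit{Step 1: a multilinear identity.} Take $f=\sum_{e\in J}\varepsilon_ef^e$, with $J$ finite and $f^e\in\mathcal E$. For small $\varepsilon$ the series $u_f=\sum_lT_f^l1$ converges in $H^m$. Its coefficient $U_S$ at $\prod_{e\in S}\varepsilon_e$ satisfies
\begin{equation}\label{US}
U_\emptyset=1,\qquad U_S=\sum_{e\in S}T_{f^e}U_{S\setminus\{e\}} .
\end{equation}
The coefficient of $\prod_{e\in J}\varepsilon_e$ in \eqref{relation} gives
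\begin{equation}\label{multilinear}
\sum_\pi D^{|\pi|}\Phi(0)\big[(\mathbf jU_S)_{S\in\pi}\big]=0,
\end{equation}
where $\pi$ runs over the partitions of $J$ into non-empty blocks. This identity is linear in each $f^e$. It therefore holds for all $f^e$ in the complexification of $\mathcal E$.

\smallskip
\textit{Step 2: waves on $n$ spanning trees.} Fix $n\geq1$ and points $x^1,\dots,x^n\in Z$, not necessarily distinct. Since $G$ is connected, some set of its edges forms a spanning tree. Let $J=C_1\sqcup\dots\sqcup C_n$ consist of $n$ copies of this set.

For $c\in[n]$ and $j\in[d]$, choose a function of $x_j$, bounded with all its derivatives, that equals $1$ at $x^c_j$ and $0$ at the other $j$th coordinates of points of $Z$. If $Z\subset\Q^d$ these coordinates are distinct modulo $2\pi$, and we choose a trigonometric polynomial. Assign this function to one edge of $C_c$ incident to $j$. Let $g_e$ be the product of the functions assigned to $e$, and let $g_S=\prod_{e\in S}g_e$. On $Z$, the function $g_{C_c}$ is the indicator of $x^c$.

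Let the two entries of each $k_e$ be positive integers, let $t$ be a positive integer, and put
$$
f^e=\ii t\,g_e(x)\,e^{\ii tk_e\cdot x}\,\mathbf e_{\hd(e)} .
$$
This field depends only on the two endpoints of $e$, both of which are parents of $\hd(e)$. So it lies in the complexification of $\mathcal E$. We have $K_S\neq0$ for $S\neq\emptyset$. By \eqref{amplitude}, \eqref{US}, Lemma \ref{wave} and induction, $U_S$ is a wave with frequency $K_S$ and amplitude $A_S(k)g_S$.

By Dirichlet's approximation theorem, there is a sequence of integers $t\to\infty$ along which $e^{\ii tx_j}\to1$ for all $x\in Z$ and $j\in[d]$. Let $\Lambda_t$ multiply $y_{x,\alpha}$ by $t^{|\alpha|}$. Along the sequence, \eqref{wavejet} gives
$$
\Lambda_t^{-1}\mathbf jU_S\to A_S(k)\,\omega_S,\qquad \omega_S:=\big(g_S(x)(\ii K_S)^\alpha\big)_{x,\alpha}.
$$
Moreover $t^{-w}\Phi\circ\Lambda_t\to\Psi$ coefficientwise. Dividing \eqref{multilinear} by $t^w$ and passing to the limit, we obtain
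\begin{equation}\label{rational}
\sum_\pi\Big(\prod_{S\in\pi}A_S(k)\Big)\,D^{|\pi|}\Psi(0)\big[(\omega_S)_{S\in\pi}\big]=0 .
\end{equation}
The left side is a rational function of $k$, and the points with positive integer entries are Zariski dense. So \eqref{rational} holds for every complex $k$ at which no $q_S$ with $S\neq\emptyset$ vanishes.

\smallskip
\textit{Step 3: the polar variety.} Let $Y=\{k:q_{C_1}=\dots=q_{C_n}=0\}$. The linear map $(k_e)_{e\in C_c}\mapsto K_{C_c}$ is onto $\C^d$, so the quadratic form $q_{C_c}$ has rank $d\geq3$ and is irreducible. These $n$ forms involve disjoint sets of variables. Thus $Y$ is a product of irreducible complex varieties, and is irreducible.

Let $S\subseteq J$ be non-empty and different from every $C_c$. We claim that $q_S$ is not identically zero on $Y$. If $S$ meets some $C_c$ in a non-empty proper subset, use the point of Lemma \ref{pole} in that copy and zero in the others. Otherwise $S$ is a union of at least two copies. Give two of them the total frequencies $\mathbf e_1\pm\ii\mathbf e_2$, and all other copies zero. Then $q_S=4$. This proves the claim.

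By Lemma \ref{pole}, each $R_{C_c}$ is also defined and non-zero somewhere on $Y$. Hence there is a Zariski dense subset $Y^\circ\subseteq Y$ on which all these $q_S$ and all $R_{C_c}$ are non-zero.

\smallskip
\textit{Step 4: the residue.} Multiply \eqref{rational} by $q_{C_1}\cdots q_{C_n}$, and let $k$ tend to a point of $Y^\circ$. Expand each $A_S$ as a sum over orderings. A term of the expansion corresponds to a partition with ordered blocks. Its denominator is the product of the $q_{S'}$ over the non-empty initial segments $S'$ of the blocks, and these segments are distinct sets. So the term tends to zero unless every $C_c$ is an initial segment of a block.

Two disjoint non-empty sets cannot be initial segments of the same block, and the $C_c$ cover $J$. Therefore only $\pi=\{C_1,\dots,C_n\}$ survives, and
$$
R_{C_1}\cdots R_{C_n}\;D^n\Psi(0)[\omega_{C_1},\dots,\omega_{C_n}]=0\qquad\text{on }Y^\circ .
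$$
The last factor is a polynomial in $k$. It vanishes on $Y^\circ$, and hence on $Y$.

On $Y$, the vectors $K_{C_c}$ range independently over the cone $\{K\in\C^d:K\cdot K=0\}$. The vector $\omega_{C_c}$ has the entries $(\ii K_{C_c})^\alpha$ at the point $x^c$ and zero at the other points. As $K$ ranges over the cone, the vectors $((\ii K)^\alpha)_{\alpha\in\mathcal A_r}$ span $\C^{\mathcal A_r}$. Indeed, a linear form annihilating them is a polynomial $P_0(K')+K_dP_1(K')$ that vanishes on the cone, where $K'=(K_1,\dots,K_{d-1})$. Whenever $K'\cdot K'\neq0$, the cone has two points above $K'$. So $P_0=P_1=0$.

The points $x^1,\dots,x^n$ were arbitrary. Thus the multilinear form $D^n\Psi(0)$ vanishes when its arguments run independently through a spanning set. This proves \eqref{goal}.
\end{proof}

\subsection{Identifying the graph and the mechanisms}
We need one more functional. Let $E=\{(i,j):j\in\Pa(i)\}$, let $z^l=(l,\dots,l)$ for $1\leq l\leq|E|$, and put
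$$
h_*(f)=\det\big(\partial_jb_i(z^l)\big)_{(i,j)\in E,\ 1\leq l\leq|E|} .
$$
This functional is analytic. It is not identically zero on $\T$: take $f_i=\sum_{j\in\Pa(i)}f_{ij}(x_j)$, and prescribe the derivatives of the trigonometric polynomials $f_{ij}$ at $1,\dots,|E|$. When $h_*(f)\neq0$, the Jacobians $Db(x)$ span the space of all matrices supported on $E$.

\begin{proof}[Proof of Theorem \ref{main}]
Consider the countably many grids given by rational matrices $\xi$ with distinct entries in each row. Every open box contains one. For each of them, the left side of \eqref{test} is an analytic functional of $f$ by Lemma \ref{density}. It is not identically zero, by Theorem \ref{free}. So for generic $f$, the density $p_f$ passes all these grids and $h_*(f)\neq0$. Proposition \ref{grid} gives $L'=cL$, and $h_*(f)\neq0$ shows that $b_i$ depends on all its parents. If $a=I$, then $c=1$ and $b'=b$.
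\end{proof}

\begin{proof}[Proof of Corollary \ref{components}]
Each component $C$ is connected and has no hubs as a graph on its own nodes. The density factors as $p=\prod_Cp_C$. By the preceding proof, for generic $f$ each $p_C$ satisfies the hypothesis of Proposition \ref{grid}. For $v=b'-b$ we have $\dv(pv)=0$. Fix $C$ and freeze the variables outside it. Then
$$
\sum_{i\in C}v_i\,\partial_ip_C+\Big(\dv v+\sum_{i\notin C}v_i\,\partial_i\log p\Big)p_C=0 .
$$
For $i\notin C$, the function $\partial_i\log p$ ignores the variables in $C$. Since $k<|C|$, all coefficients of this equation are reducible in those variables. By Proposition \ref{grid}, the operator is a pointwise multiple of the Fokker--Planck operator of $C$. It has no second-order terms, so it is zero. Hence $v_i=0$ for $i\in C$.
\end{proof}

\subsection{Identifying latent variables}

\begin{proof}[Proof of Theorem \ref{latent}]
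Apply Theorem \ref{free} to all singletons $Z\subset\Q^d$, all $r$, and all non-zero $\Phi$ with rational coefficients. For generic $f$ and every $x\in\Q^d$, the numbers $\partial^\alpha p_f(x)$ with $\alpha_d\leq1$ are then algebraically independent over $\Q$. As $|\mathcal A_r|\geq\binom{r+d-1}{d-1}$, the density is thin at no rational point. We also require $h_*(f)\neq0$. The drift $b$ is compositional, and so it is thin everywhere.

The images of $g$ and $g'$ are closed, and both equal the support of the observed law. Thus $\psi$ is a diffeomorphism, and it pushes $p_f$ forward to $p'$. Near any point we have $\psi=(\Pi\circ g')^{-1}\circ(\Pi\circ g)$, where $\Pi$ is a suitable projection onto $d$ coordinates. By Lemma \ref{thin}, $\psi$ and $\psi^{-1}$ are thin everywhere. The operator
$$
\varphi\mapsto\big(L'(\varphi\circ\psi^{-1})\big)\circ\psi
$$
is therefore a competitor with thin coefficients, and it fits $p_f$. Proposition \ref{point} gives (i).

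The second-order part of (i) reads $a\circ\psi=c\,D\psi\,D\psi^{\rm T}$. Under the hypothesis of (ii) we get $c>0$, and the map $\sqrt c\,a^{-1/2}\psi$ has an orthogonal Jacobian everywhere. Such a map is a Euclidean isometry. This proves (ii).

For (iii), rescale the coordinates of $X'$ so that $\psi(x)=Qx+\tau$ with $Q$ orthogonal. Some term in the expansion of $\det Q$ is non-zero, so we may also permute these coordinates to make all $Q_{ii}$ non-zero. Write $\Pa'$ for the parent sets of $G'$. The first-order part of (i) gives $b'\circ\psi=cQb$, and hence $Db'\circ\psi=cQ\,Db\,Q^{\rm T}$. Since $h_*(f)\neq0$, the matrix $Q\mathbf e_i\mathbf e_j^{\rm T}Q^{\rm T}$ is compatible with $G'$ whenever $j\in\Pa(i)$. Its $(l,j)$ entry is $Q_{li}Q_{jj}$. Therefore
$$
Q_{li}\neq0\ \Longrightarrow\ \Pa(i)\subseteq\Pa'(l).
$$
Taking $l=i$ and counting edges gives $G'=G$. The rows and columns of $Q$ are unit vectors, so
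$$
\sum_{l,i}Q_{li}^2\big(|\Pa(l)|-|\Pa(i)|\big)=0 .
$$
Every term is non-negative. Thus $Q_{li}\neq0$ forces $\Pa(l)=\Pa(i)$, and then $l=i$. So $Q$ is diagonal.
\end{proof}

\section{Random and finite-dimensional families of mechanisms}\label{sec:random}

\begin{proof}[Proof of Theorem \ref{random}]
Let $h$ be $h_*$ or the functional of one of the rational grids in the proof of Theorem \ref{main}. We know that $h(f)\neq0$ for some $f\in\T$. We first show that $h$ is not identically zero on the span of the $\phi_n$. Fix $m>2+d/2$, and let $f_n\to f$ as in the definition of richness. For $h_*$ we have $h_*(f_n)\to h_*(f)$, which suffices.

For a grid functional, $s\mapsto h(sf)$ is real-analytic on $\R$, so one of its Taylor coefficients at $0$ is non-zero. That coefficient is a fixed polynomial in the derivatives, on the grid, of finitely many functions $T_f^l1$. By dominated convergence, $f_nv\to fv$ in $(H^m)^d$ for each $v\in H^m$. So the operators $T_{f_n}$ are uniformly bounded and converge strongly to $T_f$, and $T_{f_n}^l1\to T_f^l1$. For large $n$, the same Taylor coefficient of $s\mapsto h(sf_n)$ is therefore non-zero.

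(i) Choose $f^\circ$ in the span of $\phi_1,\dots,\phi_{n_0}$ with $h(f^\circ)\neq0$. For $n\geq n_0$, let $\tau_n=\sum_{j>n}\theta_j\phi_j$ and let $\Omega_n$ be the event $h(f^\circ+\tau_n)\neq0$. Given $\tau_n$, on $\Omega_n$ the quantity $h(\sum_{j\leq n}\theta_j\phi_j+\tau_n)$ is a non-zero real-analytic function of $(\theta_1,\dots,\theta_n)$. By independence it vanishes with conditional probability zero. Since $\tau_n\to0$, almost surely some $\Omega_n$ occurs. So the random field almost surely avoids the zero set of each of the countably many $h$.

(ii) If $f$ is real-analytic, then so is $p_f$, as it solves an elliptic equation with analytic coefficients. The left side of \eqref{test} is then a real-analytic function of $\xi$. If it is non-zero for one grid, it is non-zero for a dense set of grids, and Proposition \ref{grid} applies. So it suffices that $h_0(f)h_*(f)\neq0$, where $h_0$ is the functional of one fixed rational grid. Each of these two conditions is open. Each is dense among real-analytic fields, as one sees on the line joining a given field to an element of $\T$ that satisfies the condition.

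(iii) For large $n$, both $h_0$ and $h_*$ are non-zero real-analytic functions of $\theta\in\R^n$. Their zero sets are null, and we conclude as in (ii).
\end{proof}

\begin{example}\label{ex:tanh}
Consider the neurons $\tanh(k\cdot x+\tau)\,\mathbf e_i$, where $i\in[d]$, $\tau\in\Q$, and $k\in\mathbb Z^d$ is supported on $\Pa(i)$. In any order they form a rich sequence. Indeed, $\rho(s)=\tanh(s+1)-\tanh s$ is a Schwartz function, and
$$
\hat\rho:=\int\rho(s)e^{-\ii s}\,{\rm d}s=\frac{e^{\ii}-1}{\ii}\cdot\frac{\pi}{\sinh(\pi/2)}\neq0 .
$$
The Riemann sums $n^{-1}\sum_{|j|\leq n^2}e^{\ii j/n}\rho(s-j/n)$ are bounded in every $C^m$-norm, and they converge pointwise with all derivatives to $\hat\rho\,e^{\ii s}$. Divide by $\hat\rho$, put $s=k\cdot x$, and take real and imaginary parts.
\end{example}

In a finite-dimensional class, identifiability turns the moment conditions of Hansen and Scheinkman \cite{HS95} into an estimator that needs no search over graphs.

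\begin{corollary}\label{estimator}
Let $f$ satisfy the conclusion of Theorem \ref{main}. Let $\mathcal V\ni b$ be a finite-dimensional space of $C^1$ fields with reducible components, and let $(\varphi_j)$ be dense in $C_c^\infty(\R^d)$. Given independent samples $X^1,\dots,X^n\sim p_f$, let $\hat b$ minimize
$$
\sum_{j\leq m}\Big(\frac1n\sum_{l\leq n}\big(\Delta\varphi_j+v\cdot\nabla\varphi_j\big)(X^l)\Big)^2
$$
over $v\in\mathcal V$. For every sufficiently large fixed $m$, we have $\|\hat b-b\|=O_P(n^{-1/2})$.
\end{corollary}

\begin{proof}
If $v\in\mathcal V$ and $\int(v\cdot\nabla\varphi_j)\,p_f=0$ for all $j$, then $\Delta+(b+v)\cdot\nabla$ fits $p_f$, so $v=0$. Finitely many of these linear forms therefore separate the points of $\mathcal V$. For large $m$, the population least-squares problem thus has full column rank and the exact solution $b$. Its entries are means of bounded functions, and are estimated with error $O_P(n^{-1/2})$.
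\end{proof}

\section{Conclusion}\label{sec:conclusion}
For a generic diffusion on a connected graph without hubs, one stationary distribution determines the edges and their directions, the mechanisms, and the noise, up to the unit of time. The only thing asked of a competing model is that none of its coefficients contain an interaction of all the variables. With slightly more sparsity, the same distribution identifies latent causal variables behind an unknown smooth neural network.

The explanation is that the stationary density depends on the drift globally. At any finite set of points, the density of a chain with bivariate mechanisms has algebraically unconstrained values and gradients. A second sparse equation for the same density would impose more conditions on these numbers than its coefficients can absorb.

\section{Future directions}\label{sec:future}
\begin{itemize}
\item \textbf{Statistical aspects}
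\begin{enumerate}
\item \textit{How many samples are needed to recover the graph?} Our results are qualitative. We have no bound on the constant in Corollary \ref{estimator}, and it must deteriorate near the ambiguous models of Example \ref{ex:gradient}.
\end{enumerate}
\item \textbf{Mathematical aspects}
\begin{enumerate}
\setcounter{enumi}{1}
\item \textit{Can the exceptional drifts be classified?} They include all linear drifts, since every linear function is reducible, as well as the reversible chains of Example \ref{ex:gradient}.
\item \textit{Does Theorem \ref{main} survive when the nonlinear part of $b_i$ may not depend on $x_i$, or when some coordinates are marginalized out?} Our proof lets each wave oscillate at both ends of its edge, and it uses the full density.
\end{enumerate}
\end{itemize}

\appendix
\section{Technical proofs}\label{sec:appendix}

\begin{proof}[Proof of Lemma \ref{density}]
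Norms and inner products are those of $L^2(\gamma)$. Let $\mathcal H_n$ be the finite-dimensional space of polynomials of degree at most $n$ that are orthogonal to all polynomials of lower degree. We use the following standard facts on Hermite expansions \cite[Chap.~1]{Nua06}. If $u=\sum u_n$ with $u_n\in\mathcal H_n$, then $\|u\|_{H^m}^2$ is comparable to $\sum(1+n)^m\|u_n\|^2$. The gradient maps $\mathcal H_n$ into $\mathcal H_{n-1}^d$, and $\|\nabla u_n\|^2$ is comparable to $n\|u_n\|^2$. Its adjoint is $\delta$. Consequently $\nabla$, $\delta$ and multiplication by a coordinate are bounded from $H^{m+1}$ to $H^m$, and the inclusion $H^{m+1}\subset H^m$ is compact.

On polynomials, the adjoint of $N$ is $-\Delta-Mx\cdot\nabla$. Neither operator raises the degree, so $N$ preserves each $\mathcal H_n$. Their sum is $2\delta\nabla$, so $\operatorname{Re}\langle Nu,u\rangle=\|\nabla u\|^2$. Thus for $n\geq1$ the operator $N$ is invertible on $\mathcal H_n$, with an inverse of norm $O(1/n)$. This gives the bounds on $N^{-1}$ and $\Gamma$. It follows that $T_f$ is compact on $H^m$, and that $f\mapsto T_f$ is linear and continuous in the operator norm.

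Let $u\in H^m$ be real, with $u-T_fu$ constant. By iteration, $u$ lies in every $H^l$, and it solves \eqref{fpu}. We claim that either $u>0$ almost everywhere or $u\leq0$ almost everywhere. We use a logarithmic estimate of the kind found in \cite[\S8.1]{GT}. Write $N=\delta\nabla+B_0x\cdot\nabla$ with $B_0=\Sigma^{-1}+M$. The function $B_0x\cdot\nabla v$ has mean zero for polynomials $v$, and so for all $v\in H^1$. Test \eqref{fpu} against $\chi(u)$, where $\chi(s)=s^+/(s^++\varepsilon)$. The term with $B_0$ vanishes, because $\chi(u)\nabla u$ is the gradient of a function in $H^1$. After dividing by $\varepsilon$ we get
$$
\int_{u>0}\frac{|\nabla u|^2}{(u+\varepsilon)^2}\,\gamma=\int_{u>0}\frac{u\,f\cdot\nabla u}{(u+\varepsilon)^2}\,\gamma\leq\|f\|_\infty\int_{u>0}\frac{|\nabla u|}{u+\varepsilon}\,\gamma .
$$
Hence $\|\nabla\log(1+u^+/\varepsilon)\|\leq\|f\|_\infty$. By the Gaussian Poincar\'e inequality, the variance of $\log(1+u^+/\varepsilon)$ stays bounded as $\varepsilon\to0$. This function is zero on $\{u\leq0\}$ and tends to infinity on $\{u>0\}$. So one of the two sets is null, as claimed.

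If $u=T_fu$, then $u$ has mean zero. The claim, applied to its real and imaginary parts, gives $u=0$. By the Fredholm alternative, $I-T_f$ is invertible. The function $u_f=(I-T_f)^{-1}1$ is real, has mean one and lies in every $H^m$. By the claim it is positive almost everywhere. Thus $p=\gamma u_f$ is a smooth probability density solving \eqref{fp}, and it is positive by Harnack's inequality. By the Cauchy--Schwarz inequality all functions $x^\beta\partial^\alpha p$ are integrable, so $p$ is a Schwartz function.

The drift $b$ is globally Lipschitz. Since $M$ is stable and $f$ is bounded, there is a positive definite quadratic form $V$ with $LV\to-\infty$ at infinity. Under these conditions, \eqref{sde} has a unique stationary law, and its density is the unique probability solution of \eqref{fp} \cite[Chaps.~4--5]{BKRS}. Hence $p=p_f$. Finally, operator inversion is analytic and point derivatives are continuous on $H^m$ for large $m$. So the functionals \eqref{hphi} are analytic.
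\end{proof}

\begin{proof}[Proof of Lemma \ref{wave}]
Since $\Gamma$ is linear and bounded, it suffices to treat $v_t=e^{\ii tK\cdot x}g$. For $w\in\mathcal P$ we have
\begin{align*}
\ii t\,\delta(v_t\mathbf e_j)&=t^2e^{\ii tK\cdot x}\big(c_0+t^{-1}c_1\big),&&c_0=K_jg,\quad c_1=\ii\,\delta(g\mathbf e_j),\\
N(e^{\ii tK\cdot x}w)&=t^2e^{\ii tK\cdot x}\big(|K|^2+t^{-1}\mathcal D+t^{-2}N\big)w,&&\mathcal D=\ii\,(Bx\cdot K-2K\cdot\nabla).
\end{align*}
Set $c_s=0$ for $s\geq2$ and $w_{-1}=w_{-2}=0$. Define $w_s\in\mathcal P$ recursively by
$$
|K|^2w_s=c_s-\mathcal Dw_{s-1}-Nw_{s-2}\qquad(s\geq0).
$$
For $n\geq1$ let $W_t=e^{\ii tK\cdot x}\sum_{s=0}^nt^{-s}w_s$. Then
$$
NW_t-\ii t\,\delta(v_t\mathbf e_j)=e^{\ii tK\cdot x}\big(t^{1-n}(\mathcal Dw_n+Nw_{n-1})+t^{-n}Nw_n\big),
$$
which has $H^m$-norm $O(t^{m+1-n})$. Applying $N^{-1}$ gives
$$
\Big\|W_t-\int W_t\,\gamma-\ii t\,\Gamma(v_t\mathbf e_j)\Big\|_{H^m}=O(t^{m+1-n}).
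$$
Each $w_s\gamma$ is a Schwartz function and $K\neq0$, so $\int W_t\gamma$ decays faster than any power of $t$. Since $n$ is arbitrary and $w_0=K_jg/|K|^2$, the lemma follows.
\end{proof}

\end{document}
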